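# A necessary and sufficient condition on the state bounds for uniformly bounded optimal controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear-quadratic elliptic control problem in dimension 2 or 3, with smooth coefficients and pointwise state constraints $a\le y\le b$. The bounds are semicontinuous, strictly separated and inactive on the boundary, and they may take infinite values. We determine for which bounds the optimal controls stay bounded in $L^\infty(\Omega)$ when the target ranges over bounded subsets of $L^2(\Omega)$. The condition is a viscosity estimate on the second largest Hessian eigenvalue of $b$ and of $-a$, and it does not involve the operator. It is also equivalent to a quantitative $H^{-1}(\Omega)$ estimate for the Lagrange multiplier. A constant upper bound imposed on a compact convex subset satisfies it if and only if the subset is a body with $C^{1,1}$ boundary.

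**Mathematics Subject Classification.** 49K20, 49N60, 35J86, 65N30.

**Keywords and phrases.** Optimal control, state constraints, elliptic equations, Lagrange multipliers, irregular obstacles.

## 1. Introduction

We study the control problem

$$\text{(P)}\qquad \min J(u)=\frac12\|y_u-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2,\qquad u\in L^2(\Omega),\quad a\le y_u\le b\ \text{ in }\Omega,$$

where $y_u$ solves the elliptic equation

$$Ay=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma .$$

In general the multiplier $\bar\mu$ of the state constraints is only a measure. Casas, Mateos and Vexler [6] proved that $\bar\mu\in H^{-1}(\Omega)$, and that the optimal control $\bar u$ belongs to $H_0^1(\Omega)\cap L^\infty(\Omega)$, if $a$ and $b$ are continuous and $Aa,Ab\in L^\infty(\Omega)$. In their Remark 3.4 they exhibit a bound with $Ab\in L^p(\Omega)$ for every $p<\infty$ whose multiplier is a Dirac measure. So some hypothesis on the bounds is needed. We ask which one, exactly.

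The answer does not concern the size of $Ab$. Roughly speaking, *the controls are uniformly bounded if and only if the second largest eigenvalue of $D^2b$ is bounded above wherever $b$ can be touched from below by a function with controlled gradient and Hessian bounded below*, and the same holds for $-a$. The precise statement is Theorem 3.2. In one direction, which may change from point to point, the bound can be as rough as we like. Thus $b=1+|x_1|^{1/2}$ satisfies the condition, and so does $1+w(x_1)$ for any continuous $w\ge0$. A bound equal to $1+|x|^2\log|\log|x||$ near $0\in\Omega$ does not.

Two restrictions should be kept in mind. The theorem characterizes estimates that are uniform over bounded sets of targets, which is the type of estimate given by the proof in [6]. We do not claim that failure of the condition always produces a single target with an unbounded control. Also, the coefficients must be smooth, whereas measurable ones are allowed in [6].

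For $A=-\Delta$, problem (P) is a biharmonic obstacle problem. For regular obstacles, interior $H^3$ and $W^{2,\infty}$ regularity is due to Frehse [8, 9]; see also Caffarelli and Friedman [3] and, for two obstacles, Caffarelli, Friedman and Torelli [4]. Schild [15] obtained analogous results for thin obstacles. The survey [1] describes the use of this theory in optimal control, with bounds in $H^3\cap W^{2,\infty}$. All these hypotheses are sufficient conditions, and we know of no earlier one that is also necessary.

Our sufficiency proof uses two ideas from these works. One is to estimate a potential on the support of its measure [3, 6]. The other is the sign structure of the Hessian of the biharmonic fundamental solution [9, 3, 15]. We combine them with a parametrix for $A^*A$. The converse requires a different argument, which depends on the dimension. In the plane we use Brouwer's theorem to place the contact at a point of large curvature. In space we show that the contact set can be forced so close to a curve that it cannot carry a measure of bounded potential.

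Section 2 contains the assumptions and the optimality system. In Section 3 we state the main theorem and prove sufficiency, and in Section 4 we prove necessity. Examples are discussed in Section 5 and a finite element error estimate is derived in Section 6.

## 2. Assumptions and preliminary results

**Assumption 2.1.** $\Omega\subset\mathbb R^n$, $n=2$ or $3$, is a bounded domain with Lipschitz boundary $\Gamma$, and

$$Ay=-\sum_{i,j=1}^n\partial_{x_j}[a_{ij}\partial_{x_i}y]+a_0y,\qquad a_{ij}\in C^3(\bar\Omega),\quad 0\le a_0\in C^2(\bar\Omega).$$

The symmetric part $S(x)$ of $(a_{ij}(x))$ satisfies $\Lambda I\le S(x)\le\Lambda'I$ with $\Lambda>0$.

**Assumption 2.2.** We have $\nu>0$ and $y_d\in L^2(\Omega)$. The function $a:\bar\Omega\to[-\infty,\infty)$ is upper semicontinuous and $b:\bar\Omega\to(-\infty,\infty]$ is lower semicontinuous. Moreover, $a<b$ in $\bar\Omega$ and $a<0<b$ on $\Gamma$.

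A constraint imposed only on a compact subset is included, by setting $b=+\infty$ outside it.

There is $\theta\in(0,1)$ such that, for every open $\Omega'\Subset\Omega$,

$$\|y_u\|_{C^\theta(\bar\Omega)}\le C\|u\|_{L^{(n+1)/2}(\Omega)},\qquad \|y_u\|_{C^2(\bar\Omega')}\le C_{\Omega'}\|u\|_{C^\theta(\bar\Omega)};\tag{2.1}$$

see [10, Chaps. 6 and 8]. The same holds for the adjoint $A^*$. We write $(\cdot,\cdot)$ for the product of $L^2(\Omega)$. For $\mu\in\mathcal M(\Omega)=C_0(\Omega)^*$, the solution $\varphi_\mu\in L^2(\Omega)$ of $A^*\varphi=\mu$, $\varphi|_\Gamma=0$, is defined by

$$(\varphi_\mu,v)=\int_\Omega y_v\,d\mu\qquad\forall v\in L^2(\Omega).$$

We also set $Y_\mu=-y_{\varphi_\mu}$.

There exist $y_0\in C_c^\infty(\Omega)$ and $\sigma>0$ such that

$$a+\sigma\le y_0\le b-\sigma\quad\text{in }\bar\Omega .\tag{2.2}$$

Indeed, by semicontinuity, near each point of $\bar\Omega$ some constant lies between $a$ and $b$ with a positive margin. For points of $\Gamma$ we take the constant $0$, and we glue by a partition of unity. In Sections 2–4, constants depend on $a$ and $b$ only through $y_0$ and $\sigma$, unless otherwise stated.

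By (2.2), the convex set $\mathcal Y_{ab}=\{y\in C_0(\Omega):a\le y\le b\}$ contains a state in its interior. Hence (P) has a unique solution $\bar u$, with state $\bar y$, and there is a unique $\bar\mu\in\mathcal M(\Omega)$ such that

$$-\nu\bar u=\bar\varphi=\varphi_0+\varphi_{\bar\mu},\qquad \int_\Omega(y-\bar y)\,d\bar\mu\le0\quad\forall y\in\mathcal Y_{ab},\tag{2.3}$$

where $\varphi_0=\varphi_{\bar y-y_d}$; see [5] and [6, Thm. 2.3]. The sets $K_a=\{\bar y=a\}$ and $K_b=\{\bar y=b\}$ are compact subsets of $\Omega$. If $0\le z\in C_c(\Omega\setminus K_b)$, then $\bar y+tz\in\mathcal Y_{ab}$ for small $t>0$. Therefore $\operatorname{supp}\bar\mu^+\subset K_b$, and similarly $\operatorname{supp}\bar\mu^-\subset K_a$.

**Lemma 2.3.** *For every $R>0$ there are $C_R$ and $\delta_R>0$ such that, if $\|y_d\|_{L^2(\Omega)}\le R$, then*

$$\|\bar y\|_{C^\theta(\bar\Omega)}+\|\varphi_0\|_{C^\theta(\bar\Omega)}+\|\bar\mu\|_{\mathcal M(\Omega)}\le C_R,$$

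*and the mutual distances of $K_a$, $K_b$ and $\Gamma$ are at least $\delta_R$.*

*Proof.* The inequality $J(\bar u)\le J(Ay_0)$ bounds $\bar u$ in $L^2(\Omega)$, and (2.1) then bounds $\bar y$ and $\varphi_0$. The function $\bar y-y_0$ is at least $\sigma$ on $K_b$, at most $-\sigma$ on $K_a$, and zero on $\Gamma$. Its Hölder continuity gives $\delta_R$. Finally,

$$\sigma\|\bar\mu\|_{\mathcal M(\Omega)}\le\int_\Omega(\bar y-y_0)\,d\bar\mu=-(\nu\bar u+\varphi_0,\bar u-Ay_0)\le C_R.\qquad\square$$

## 3. A characterization of the bounds

We denote by $\lambda_1(X)\le\dots\le\lambda_n(X)$ the eigenvalues of a symmetric matrix $X$. A pair $(p,X)$ is a *subjet* of a function $f$ at a point $x$, where $f(x)$ is finite, if

$$f(x+\xi)\ge f(x)+p\cdot\xi+\tfrac12X\xi\cdot\xi+o(|\xi|^2)\quad\text{as }\xi\to0 .$$

**Definition 3.1.** For $M\ge1$, let $\mathcal J_b(M)$ be the set of triples $(x,p,X)$, with $x\in\Omega$, such that

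- (J1) $d(x,\Gamma)\ge2/M$, $|b(x)|\le M$, $|p|\le M$ and $X\ge-MI$;
- (J2) $b(x+\xi)\ge b(x)+p\cdot\xi-\frac M2|\xi|^2$ for $|\xi|\le1/M$;
- (J3) $(p,X)$ is a subjet of $b$ at $x$.

We set

$$\kappa_b(M)=\sup\{\lambda_{n-1}(X)^+:(x,p,X)\in\mathcal J_b(M)\},\qquad\kappa(M)=\max\{\kappa_b(M),\kappa_{-a}(M)\},$$

with $\sup\emptyset=0$. We also define

$$\mathcal U(R)=\sup\{\|\bar u\|_{L^\infty(\Omega)}:\|y_d\|_{L^2(\Omega)}\le R\}.$$

Both $\kappa$ and $\mathcal U$ are nondecreasing, with values in $[0,\infty]$.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, the following statements are equivalent.*

- *(i) $\kappa(M)<\infty$ for every $M\ge1$.*
- *(ii) $\mathcal U(R)<\infty$ for every $R>0$.*
- *(iii) For every $R>0$ there is $C$ such that $\bar\mu\in H^{-1}(\Omega)$ and $\|\bar\mu\|_{H^{-1}(\Omega)}^2\le C\|\bar\mu\|_{\mathcal M(\Omega)}$ whenever $\|y_d\|_{L^2(\Omega)}\le R$.*

*If they hold, then $\bar u,\bar\varphi\in H_0^1(\Omega)\cap L^\infty(\Omega)$ and $\bar y\in W^{2,\infty}_{\rm loc}(\Omega)$, with estimates that are uniform on bounded sets of targets.*

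*Moreover, whether they hold or not, for every $R$ there is $M_R$, and for every $M$ there is $R_M$, such that*

$$\mathcal U(R)\le c_A\,\kappa(M_R)+M_R,\tag{3.1}$$

$$2\Lambda\,\kappa(M)\le\mathcal U(R_M)+R_M.\tag{3.2}$$

*Here $c_A=2\Lambda'$ if $n=2$ and $c_A=8\Lambda'\sqrt{\Lambda'/\Lambda}$ if $n=3$. The numbers $M_R$ and $R_M$ depend on $a,b$ only through $y_0$ and $\sigma$.*

In particular, (ii) and (iii) are independent of $A$ and $\nu$. For the Laplacian in the plane, the coefficient of $\kappa$ is $2$ in both (3.1) and (3.2).

The proof requires two lemmas on potentials. For $z\in\Omega$ put $\rho_z(x)=|S(z)^{-1/2}(x-z)|$ and $s_z=\det S(z)^{1/2}$, and define

$$G_z=-\frac{\log\rho_z}{2\pi s_z},\quad\Phi_z=\frac{\rho_z^2(1-\log\rho_z)}{8\pi s_z}\quad(n=2),\qquad\quad G_z=\frac1{4\pi s_z\rho_z},\quad\Phi_z=\frac{\rho_z}{8\pi s_z}\quad(n=3).$$

Then $-S(z):D^2G_z=\delta_z$ and $S(z):D^2\Phi_z=G_z$. In both lemmas, $\mu\ge0$ is a measure of mass $m$ supported in a fixed compact set $E\subset\Omega$, the constants are independent of $\mu$, and

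$$U_\mu(x)=\int G_z(x)\,d\mu(z),\qquad P_\mu(x)=\int\Phi_z(x)\,d\mu(z).$$

**Lemma 3.3.** *For every open $\Omega'\Subset\Omega$,*

$$\|\varphi_\mu-U_\mu\|_{L^\infty(\Omega)}+\|Y_\mu-P_\mu\|_{W^{2,\infty}(\Omega')}\le Cm .$$

*Proof.* It suffices to treat $\mu=\delta_z$, uniformly in $z\in E$. The general case follows by weak* approximation with nonnegative combinations of Dirac measures, since all four functions then converge as distributions.

Use the variable $\xi=S(z)^{-1/2}(x-z)$ and multiply all the kernels by $s_z$. Call the resulting explicit kernels $G$ and $\Phi$, so that $-\Delta G=\delta_0$ and $\Delta\Phi=G$. The operators become

$$A=-\alpha_{ij}\partial_{ij}-\beta\cdot\nabla+a_0,\qquad A^*=-\alpha_{ij}\partial_{ij}-\beta^*\cdot\nabla+a_0,$$

with $C^2$ coefficients and $\alpha(0)=I$. Fix a smooth cutoff $\chi$, equal to 1 near $\xi=0$ and supported inside the domain for all $z\in E$.

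Let $n=3$. We have $A^*G=\delta_0+f_{-2}+O(|\xi|^{-1})$, where

$$f_{-2}=-(\nabla\alpha_{ij}(0)\cdot\xi)\,\partial_{ij}G-\beta^*(0)\cdot\nabla G .$$

Similarly, $A\Phi=-G+f_0$ up to a Lipschitz function, where

$$f_0=-(\nabla\alpha_{ij}(0)\cdot\xi)\,\partial_{ij}\Phi-\beta(0)\cdot\nabla\Phi .$$

Each $f_k$ is odd, homogeneous of degree $k$, and smooth off the origin. Now

$$\Delta\big(|\xi|^kv(\xi/|\xi|)\big)=|\xi|^{k-2}\big(\Delta_{\mathbb S^2}+k(k+1)\big)v .$$

For $k=0,2$, the kernel of $\Delta_{\mathbb S^2}+k(k+1)$ consists of even functions, so this operator is invertible on odd ones. Hence there are odd functions $V_0,V_2$, homogeneous of degrees $0$ and $2$ and smooth off the origin, with

$$\Delta V_0=f_{-2},\qquad\Delta V_2=f_0+V_0 .$$

They range over bounded subsets of finite-dimensional spaces as $z$ varies. They satisfy $A^*V_0=-f_{-2}+O(|\xi|^{-1})$, and $AV_2+f_0+V_0$ is Lipschitz.

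If $n=2$, we take $V_0=V_2=0$. In this case $A^*G=\delta_0+O(|\xi|^{-1})$, and $A\Phi+G$ is $O(|\xi|\,|\log|\xi||)$ near the origin, with gradient $O(|\log|\xi||)$.

In both dimensions we have obtained

$$A^*[\chi(G+V_0)]=\delta_0+r_1,\qquad A[\chi(\Phi+V_2)]=-\chi(G+V_0)+r_2,$$

with $r_1$ bounded in $L^{(n+1)/2}$ and $r_2$ bounded in $C^\theta$. By the first estimate in (2.1), $\varphi_{\delta_0}-\chi(G+V_0)$ is bounded in $C^\theta$. By the second one, $Y_{\delta_0}-\chi(\Phi+V_2)$ is then bounded in $C^2$ on interior subsets. Since $V_0\in L^\infty$ and $V_2\in W^{2,\infty}_{\rm loc}$, the lemma follows. $\square$

**Lemma 3.4.** *The function $U_\mu$ is lower semicontinuous and $U_\mu\ge-Cm$ in $\Omega$. Furthermore:*

*(a) $P_\mu\in W^{2,1}(\Omega)$, $|P_\mu|+|\nabla P_\mu|\le Cm$, and $-CmI\le D^2P_\mu\le\big(\frac1{2\Lambda}U_\mu+Cm\big)I$ almost everywhere.*

*(b) If $x\in\Omega\setminus\operatorname{supp}\mu$, then $U_\mu(x)\le2(n-1)\Lambda'\,\lambda_{n-1}(D^2P_\mu(x))^++Cm$.*

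*(c) If $\mu\neq0$, then $\sup_\Omega U_\mu\le\gamma^{n-2}\sup_{\operatorname{supp}\mu}U_\mu+Cm$, where $\gamma=2\sqrt{\Lambda'/\Lambda}$.*

*(d) If $n=2$, then $\|P_\mu\|_{C^{1,1/2}(\bar\Omega)}\le Cm$. For every segment $[x,x']\subset\Omega$ with $x\ne x'$,*

$$P_\mu(x')-P_\mu(x)-\nabla P_\mu(x)\cdot(x'-x)\le\Big(\frac{U_\mu(x')}{4\Lambda}+Cm\Big)|x'-x|^2 .$$

*(e) If $n=3$ and $U_\mu$ is finite at $x$ and $x'$, then $P_\mu$ is differentiable at these points and*

$$|\nabla P_\mu(x)-\nabla P_\mu(x')|\le\frac{U_\mu(x)+U_\mu(x')}{4\Lambda}\,|x-x'| .$$

*Proof.* The first assertion follows from $G_z\ge-C$ and Fatou's lemma. Let $e$ be the unit vector along $S(z)^{-1/2}(x-z)$. Direct differentiation gives

$$S(z)^{1/2}D^2\Phi_z(x)S(z)^{1/2}=\begin{cases}\frac12G_z(x)I+\frac1{8\pi s_z}(I-2e\otimes e),&n=2,\\[3pt] \frac12G_z(x)(I-e\otimes e),&n=3.\end{cases}$$

Consequently

$$-CI\le D^2\Phi_z\le\tfrac12G_z\,S(z)^{-1}+CI,\tag{3.3}$$

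and (a) follows by integration.

For (b), observe that $|S(z)-S(x)|\,(|G_z(x)|+|D^2\Phi_z(x)|)\le C$. We may therefore replace $S(z)$ by $S(x)$ in (3.3) and in $S(z):D^2\Phi_z=G_z$, with a bounded error. The matrix $H=S(x)^{1/2}D^2P_\mu(x)S(x)^{1/2}$ then satisfies

$$\lambda_n(H)\le\tfrac12U_\mu(x)+Cm,\qquad\operatorname{tr}H\ge U_\mu(x)-Cm .$$

Hence $(n-1)\lambda_{n-1}(H)\ge\frac12U_\mu(x)-Cm$. By the Courant–Fischer principle, $\lambda_{n-1}(H)\le\Lambda'\lambda_{n-1}(D^2P_\mu(x))^+$, which proves (b).

For (c), let $x^*$ be a point of $\operatorname{supp}\mu$ nearest to $x$. For $z\in\operatorname{supp}\mu$ we have $|x^*-z|\le2|x-z|$, so $\rho_z(x^*)\le\gamma\rho_z(x)$. Thus $G_z(x)\le\gamma^{n-2}G_z(x^*)+C$, and we integrate.

In (d), the Hölder estimate holds for each $\Phi_z$. Put $x_t=x'+t(x-x')$. Taylor's formula and (3.3) give

$$\Phi_z(x')-\Phi_z(x)-\nabla\Phi_z(x)\cdot(x'-x)\le|x'-x|^2\int_0^1t\Big(\frac{G_z(x_t)}{2\Lambda}+C\Big)dt .$$

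If $z\ne x'$, then $\rho_z(x_t)\ge\rho_z(x')|1-t\tau|$ with $\tau=|S(z)^{-1/2}(x-x')|/\rho_z(x')$. Since $\int_0^1\log^+(1/|1-t\tau|)\,dt\le4$ for every $\tau\ge0$, we get $\int_0^1tG_z(x_t)\,dt\le\frac12G_z(x')+C$. This is trivial for $z=x'$, and (d) follows.

In (e), $\mu$ has no atom at $x$ or $x'$, so we may differentiate under the integral. For nonzero vectors $v,v'$,

$$\Big|\frac v{|v|}-\frac{v'}{|v'|}\Big|\le\frac{|v-v'|}{\sqrt{|v||v'|}}\le\frac{|v-v'|}2\Big(\frac1{|v|}+\frac1{|v'|}\Big).$$

Apply this to $v=S(z)^{-1/2}(x-z)$ and $v'=S(z)^{-1/2}(x'-z)$, and use $\nabla\Phi_z(x)=(8\pi s_z)^{-1}S(z)^{-1/2}v/|v|$. $\square$

*Proof of (3.1) and of (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii).* Let $\|y_d\|_{L^2(\Omega)}\le R$. In this proof the constants may depend on $R$. By (2.3),

$$\nu\bar y=Y_{\bar\mu^+}-Y_{\bar\mu^-}-y_{\varphi_0}.$$

Hence Lemmas 2.3 and 3.3 and (2.1) give

$$\|\nu\bar y-P_{\bar\mu^+}+P_{\bar\mu^-}\|_{W^{2,\infty}(\Omega')}\le C_{\Omega'},\qquad\|\nu\bar u+U_{\bar\mu^+}-U_{\bar\mu^-}\|_{L^\infty(\Omega)}\le C.\tag{3.4}$$

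Fix $x\in\operatorname{supp}\bar\mu^+$ and let $B$ be the ball with center $x$ and radius $\delta_R/2$. In $B$ the function $P_{\bar\mu^-}$ is smooth, with controlled derivatives. By (3.4) and Lemma 3.4(a), there is $N=N(R)$ such that $\bar y$ is $N$-Lipschitz in $B$ and, for every measure $0\le\mu'\le\bar\mu^+$,

$$P_{\mu'}+\tfrac N2|\cdot|^2\quad\text{and}\quad\nu\bar y-P_{\mu'}+\tfrac N2|\cdot|^2\quad\text{are convex in }B.\tag{3.5}$$

Suppose that $P_{\mu'}$ has a subjet $(p',H)$ at $x$ with $H\ge-NI$. A subgradient of the second function in (3.5) shows that $\bar y$ has a subjet $(p,X)$ at $x$ with $X=(H-NI)/\nu$. Necessarily $|p|\le N$. By (3.5) with $\mu'=0$,

$$\bar y(x+\xi)\ge\bar y(x)+p\cdot\xi-\frac N{2\nu}|\xi|^2\qquad\text{for }x+\xi\in B .$$

Since $b\ge\bar y$ with equality at $x$, we obtain $(x,p,X)\in\mathcal J_b(M)$ for some $M=M(R)$. Therefore

$$\lambda_{n-1}(H)\le\nu\kappa(M)+N.\tag{3.6}$$

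We may assume $\kappa(M)<\infty$. First take $\mu'=\bar\mu^+(\{x\})\delta_x$. Since $\Phi_x(x+\xi)/|\xi|^2\to+\infty$ as $\xi\to0$, a positive atom would allow $H=tI$ for every $t>0$, contrary to (3.6). So $\bar\mu^+(\{x\})=0$.

Next let $\mu'$ be the restriction of $\bar\mu^+$ to $\Omega\setminus B_\varepsilon(x)$, and take $H=D^2P_{\mu'}(x)$. We combine (3.6) with Lemma 3.4(b) and let $\varepsilon\to0$. This gives

$$U_{\bar\mu^+}(x)\le2(n-1)\Lambda'\nu\,\kappa(M)+C .$$

By Lemma 3.4(c), $U_{\bar\mu^+}\le c_A\nu\kappa(M)+C$ in $\Omega$. The symmetry $(y_d,a,b)\mapsto(-y_d,-b,-a)$ gives the same estimate for $U_{\bar\mu^-}$. Both potentials are bounded below, so (3.4) yields (3.1) after enlarging $M$.

Thus (i) implies (ii). It also implies the $W^{2,\infty}_{\rm loc}$ estimate, by (3.4) and Lemma 3.4(a).

Assume now (ii). Then $\varphi_{\bar\mu}=-\nu\bar u-\varphi_0$ is uniformly bounded. By [6, Lem. 3.3] and the estimate in its proof, a bounded $\varphi_\mu$ belongs to $H_0^1(\Omega)$ and satisfies

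$$\Lambda\|\nabla\varphi_\mu\|_{L^2(\Omega)}^2\le\|\varphi_\mu\|_{L^\infty(\Omega)}\|\mu\|_{\mathcal M(\Omega)} .$$

Since $\bar\mu=A^*\varphi_{\bar\mu}$, we get (iii), together with the $H_0^1(\Omega)$ estimates for $\bar\varphi$ and $\bar u$. $\square$

## 4. Necessity of the condition

The rest of Theorem 3.2 will follow from the next result.

**Proposition 4.1.** *For every $M\ge1$ there is $R$ with the following property. Let $(x_0,p,X)\in\mathcal J_b(M)$ and $0<\lambda<\lambda_{n-1}(X)$. Then there is a target $y_d\in C_c(\Omega)$ with $\|y_d\|_{L^2(\Omega)}\le R$ whose multiplier is nonnegative, is supported in $E_M=\{x\in\Omega:d(x,\Gamma)\ge1/M\}$, has mass $m\in(0,1]$, and satisfies*

$$\bar\mu\big(\{U_{\bar\mu}\ge2\Lambda\nu\lambda\}\big)\ge m/2.\tag{4.1}$$

The target will be chosen so that the unconstrained optimal state violates the upper bound very slightly near $x_0$. In this section the constants $C$ may depend on $M$.

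We translate $x_0$ to the origin and set

$$T_0(\xi)=b(0)+p\cdot\xi-\tfrac{M+2}2|\xi|^2 .$$

By (2.2) and (J1), there is $r\in(0,1/M]$, independent of the triple, such that $T_0\ge y_0+\sigma/2$ in $\bar B_r$. By (J2),

$$f:=b-T_0\ge|\xi|^2\quad\text{in }\bar B_r,\qquad f(0)=0.\tag{4.2}$$

Fix $\chi\in C_c^\infty(B_r)$ with $0\le\chi\le1$ and $\chi=1$ in $\bar B_{r/2}$. We call a polynomial $T$ of degree at most two *admissible* if $T\ge y_0$ in $\bar B_r$ and the coefficients of $T-T_0$ have modulus at most 1. To such a $T$ we associate

$$\hat y=\chi T+(1-\chi)y_0,\qquad y_d=\hat y+\nu A^*A\hat y .$$

Then $y_d\in C_c(\Omega)$, and $\|y_d\|_{L^2(\Omega)}\le R$ with $R$ depending only on $M$ and the fixed data.

**Lemma 4.2.** *There are $\eta_0>0$ and $C$ with the following property. Let $T$ be admissible and $0<\eta\le\eta_0$. Assume that $T\le b+\eta$ in $\bar B_r$ and that $T>b$ at some point of $B_{r/2}$. Then $\bar\mu\ge0$, its mass satisfies $0<m\le C\eta$, and*

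$$K_b\subset\{\xi\in B_r:b(\xi)-T(\xi)\le C\eta\}.\tag{4.3}$$

*Moreover, $Z=\bar y-\hat y$ satisfies*

$$\|Z\|_{L^\infty(\Omega)}+\|\nu Z-P_{\bar\mu}\|_{W^{2,\infty}(B_r)}\le Cm.\tag{4.4}$$

*Proof.* The control $A\hat y$ is the unconstrained minimizer of $J$, so

$$J(u)=J(A\hat y)+\tfrac12\|y_u-\hat y\|_{L^2(\Omega)}^2+\tfrac\nu2\|u-A\hat y\|_{L^2(\Omega)}^2 .$$

Take $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$ and $\psi=1$ on $E_M$. We have $\hat y\ge y_0\ge a+\sigma$, so the state $\hat y-\eta\psi$ is feasible for $\eta\le\sigma$. Comparison with it gives

$$\|AZ\|_{L^2(\Omega)}+\|Z\|_{L^\infty(\Omega)}\le C\eta .$$

If $C\eta<\sigma$, the lower bound is inactive and $\bar\mu\ge0$. On $K_b$ we have $b-\hat y\le C\eta$, while $b-\hat y$ is a convex combination of $b-T$ and $b-y_0\ge\sigma$. This proves (4.3).

By (2.3), $-\nu AZ=\varphi_Z+\varphi_{\bar\mu}$. Multiplying by $A\psi$ and by $AZ$ we get

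$$m=-\nu(AZ,A\psi)-(Z,\psi)\le C\eta,$$

$$\nu\|AZ\|_{L^2(\Omega)}^2\le-\int_\Omega Z\,d\bar\mu\le Cm\|AZ\|_{L^2(\Omega)} .$$

Hence $\|Z\|_{L^\infty(\Omega)}\le Cm$. Since $\hat y$ is not feasible, $Z\ne0$, and so $m>0$. Finally, $\nu Z=Y_{\bar\mu}+Y_Z$, and (4.4) follows from Lemma 3.3 and (2.1). $\square$

*Proof of Proposition 4.1 for $n=2$.* For small $t>0$ and $|q|\le\sqrt t$, the polynomial $T=T_0+t+q\cdot\xi$ is admissible. It satisfies $T(0)>b(0)$ and, by (4.2),

$$b-T\ge\tfrac12|\xi|^2-\tfrac32t .$$

Lemma 4.2 applies with $\eta=2t$ and gives $K_b\subset B_{C\sqrt t}$. Write $Z_q$ for the corresponding function $Z$. By (4.4) and Lemma 3.4(d), $\|Z_q\|_{C^{1,1/2}(\bar B_r)}\le Ct$.

The optimal control depends continuously on $y_d$ in $L^2(\Omega)$. Hence $q\mapsto Z_q$ is continuous into $C(\bar\Omega)$ and, by compactness, into $C^1(\bar B_r)$. For small $t$, therefore, $q\mapsto-\nabla Z_q(0)$ maps the disc $\{|q|\le\sqrt t\}$ continuously into itself. We choose a fixed point. For this $q$ we have $\nabla\bar y(0)=p$.

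Let $\xi\in K_b\setminus\{0\}$. We use $\lambda<\lambda_1(X)$ and (J3), then $\bar y(0)\le b(0)$, and finally (4.4) with Lemma 3.4(d). For small $t$ we obtain

$$\frac\lambda2|\xi|^2\le b(\xi)-b(0)-p\cdot\xi\le\bar y(\xi)-\bar y(0)-\nabla\bar y(0)\cdot\xi\le\Big(\frac{U_{\bar\mu}(\xi)}{4\Lambda\nu}+Ct-\frac{M+2}2\Big)|\xi|^2 .$$

Thus $U_{\bar\mu}\ge2\Lambda\nu\lambda$ on $K_b\setminus\{0\}$. If $\bar\mu(\{0\})>0$, then $U_{\bar\mu}(0)=\infty$. So the inequality holds $\bar\mu$-almost everywhere. $\square$

For $n=3$ we need two standard facts.

- A semiconvex function is twice differentiable almost everywhere. Every neighborhood of a strict local maximum contains a point of twice differentiability where the Hessian is nonpositive. These are the theorem of Alexandrov and the lemma of Jensen; see [7, Appendix].
- If a convex function $F$ is twice differentiable at $q_0$, with Hessian $H$, then

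$$\sup\{|\xi-\nabla F(q_0)-Hq|:\xi\in\partial F(q_0+q)\}=o(|q|);\tag{4.5}$$

see [14, Chap. 13].

*Proof of Proposition 4.1 for $n=3$.*

*Step 1. Choice of the contact point.* Define

$$F(q)=\max_{|\xi|\le r}\{q\cdot\xi-f(\xi)\}.$$

This function is convex, $r$-Lipschitz and nonnegative, and $F(0)=0$. Every maximizer $\xi$ belongs to $\partial F(q)$ and, by (4.2), satisfies $|\xi|\le|q|$.

Put $Q=X+(M+1)I$. Then $Q\ge I$ and $\lambda_2(Q)>\lambda+2$. By (J3), $f(\xi)\ge\frac12Q\xi\cdot\xi$ near the origin. Hence $F(q)\le\frac12Q^{-1}q\cdot q$ for small $q$.

Choose $\tau>0$ with $\lambda_2(Q)^{-1}+\tau\le(\lambda+2)^{-1}$. The semiconvex function $F(q)-\frac12(Q^{-1}+\tau I)q\cdot q$ has a strict local maximum at $0$. So there are arbitrarily small $q_0$ at which $F$ is twice differentiable, with Hessian $0\le H\le Q^{-1}+\tau I$.

Fix such a $q_0$, with $|q_0|\le\min\{r/4,\sigma/4\}$. Let $e$ be a unit eigenvector for $\lambda_3(H)$ and let $\Pi=I-e\otimes e$. Then

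$$|\Pi Hv|\le\frac{|v|}{\lambda+2}\qquad\forall v\in\mathbb R^3.\tag{4.6}$$

Set $\xi_0=\nabla F(q_0)$ and $g(\xi)=f(\xi)-q_0\cdot\xi+F(q_0)$. The point $\xi_0$ is the maximizer corresponding to $q_0$, so $|\xi_0|\le r/4$ and $g(\xi_0)=0$. Since $F$ is Lipschitz and twice differentiable at $q_0$, there is $N\ge1$ such that

$$F(q_0+q)\le F(q_0)+\xi_0\cdot q+N|q|^2\qquad\forall q\in\mathbb R^3 .$$

Taking $q=(\xi-\xi_0)/(2N)$ in $f(\xi)\ge(q_0+q)\cdot\xi-F(q_0+q)$, we find

$$g(\xi)\ge2c|\xi-\xi_0|^2\quad\text{in }\bar B_r,\qquad c=\frac1{8N}.\tag{4.7}$$

From now on $q_0$ and $c$ are fixed, and a parameter $t>0$ tends to zero.

*Step 2. Choice of the target.* For small $t$, the polynomial

$$T=T_0+q_0\cdot\xi-F(q_0)+c|\xi-\xi_0|^2+t$$

is admissible. It satisfies

$$b-T=g-c|\xi-\xi_0|^2-t\ge c|\xi-\xi_0|^2-t,$$

with equality at $\xi_0$. Lemma 4.2 applies with $\eta=t$, and (4.3) gives $K_b\subset B_{r/2}$ for small $t$.

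Let $W=c|\xi-\xi_0|^2+Z$. By (4.4) and Lemma 3.4(a), $Z$ is $Cm$-Lipschitz in $\bar B_r$, and $W$ is convex there for small $t$. Furthermore,

$$g\ge W+t\ \text{ in }\bar B_r,\qquad g=W+t\ \text{ on }K_b.\tag{4.8}$$

Indeed, $g-W-t=b-\bar y$ in $B_{r/2}$, while $g-W-t\ge cr^2/16-Ct>0$ in $\bar B_r\setminus B_{r/2}$.

For $\xi\in K_b$, (4.7) and (4.8) give $Z(\xi)+t\ge c|\xi-\xi_0|^2$. They also give $Z(\xi_0)+t\le0$. Subtracting and using the Lipschitz estimate, we obtain

$$|\xi-\xi_0|\le Lm\quad\forall\xi\in K_b,\qquad L=C/c.\tag{4.9}$$

*Step 3. The points of low potential are close to a curve.* Let

$$E_t=\{\xi\in K_b:U_{\bar\mu}(\xi)<2\Lambda\nu\lambda\}.$$

By Lemma 3.4(e), (4.4) and (4.9), $W$ is differentiable at the points of $E_t$. Since $2c\le1/4$, for small $t$ and $\xi,\zeta\in E_t$ we have

$$|\nabla W(\xi)|\le Cm,\qquad|\nabla W(\xi)-\nabla W(\zeta)|\le(\lambda+1)|\xi-\zeta|.\tag{4.10}$$

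By (4.8) and the convexity of $W$, every $\xi\in E_t$ satisfies

$$g(\xi')\ge g(\xi)+\nabla W(\xi)\cdot(\xi'-\xi)\qquad\forall\xi'\in\bar B_r .$$

Thus $\xi$ is a maximizer in the definition of $F(q_0+\nabla W(\xi))$, and so it belongs to the subdifferential there. Now (4.5) gives

$$\xi=\xi_0+H\nabla W(\xi)+o(m),$$

uniformly on $E_t$. With (4.6) and (4.10), this yields

$$|\Pi(\xi-\zeta)|\le\frac{\lambda+1}{\lambda+2}|\xi-\zeta|+\varepsilon_tm\qquad\forall\xi,\zeta\in E_t,$$

where $0<\varepsilon_t\to0$. Consequently

$$|\xi-\zeta|\le(\lambda+2)\big(|e\cdot(\xi-\zeta)|+\varepsilon_tm\big)\qquad\forall\xi,\zeta\in E_t.\tag{4.11}$$

*Step 4. An energy estimate.* Suppose that (4.1) fails along a sequence $t\to0$, so that $\bar\mu(E_t)>m/2$. Let $\omega_t$ be the image of $\bar\mu|_{E_t}/\bar\mu(E_t)$ under the map $\xi\mapsto e\cdot(\xi-\xi_0)/m$. By (4.9), it is a probability measure on $[-L,L]$. Since $G_\zeta(\xi)\ge c_1/|\xi-\zeta|$ for some $c_1>0$, (4.11) implies

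$$2\Lambda\nu\lambda\,m\ge\int_{E_t}U_{\bar\mu}\,d\bar\mu\ge\frac{c_1m}{4(\lambda+2)}\iint\frac{d\omega_t(s)\,d\omega_t(s')}{|s-s'|+\varepsilon_t}.\tag{4.12}$$

For $0<\ell\le L$, divide $[-L,L]$ into at most $3L/\ell$ intervals of length at most $\ell$. The Cauchy–Schwarz inequality gives

$$(\omega_t\otimes\omega_t)\{|s-s'|\le\ell\}\ge\frac{\ell}{3L}.$$

The double integral in (4.12) is therefore at least

$$\frac1{3L}\int_0^L\frac{\ell\,d\ell}{(\ell+\varepsilon_t)^2},$$

which tends to infinity. This contradicts (4.12). Hence (4.1) holds for all small $t$. $\square$

*End of the proof of Theorem 3.2.* By symmetry, it suffices to estimate $\kappa_b(M)$. Take $\lambda$ and $y_d$ as in Proposition 4.1. Since $U_{\bar\mu}$ is lower semicontinuous, (4.1) shows that its essential supremum is at least $2\Lambda\nu\lambda$. By (3.4),

$$\mathcal U(R)\ge2\Lambda\lambda-C .$$

Taking the supremum over $\lambda$ and over the triples, and enlarging $R$, we obtain (3.2).

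Assume now (iii), and let $\mathcal G$ be the Green function of $-\Delta$ in $\Omega$. We have $G_z(x)\le C(\mathcal G(x,z)+1)$ on $E_M\times E_M$. Moreover, $\iint\mathcal G\,d\bar\mu\,d\bar\mu=\|\bar\mu\|_{H^{-1}(\Omega)}^2$ by the classical energy identity [12], if $H_0^1(\Omega)$ carries the Dirichlet norm. From (4.1) and $U_{\bar\mu}\ge-Cm$ we get

$$\Lambda\nu\lambda m-Cm^2\le\int_\Omega U_{\bar\mu}\,d\bar\mu\le C\big(\|\bar\mu\|_{H^{-1}(\Omega)}^2+m^2\big)\le C'm .$$

Here $C'$ includes the constant in (iii), but is independent of the triple and of $\lambda$. Since $0<m\le1$, this bounds $\lambda$, and (i) follows. $\square$

## 5. Some examples

We say that a bound $b$ is *regular* if $\kappa_b(M)<\infty$ for all $M$. The minimum of two regular bounds is regular, because $\mathcal J_{\min\{b_1,b_2\}}(M)\subset\mathcal J_{b_1}(M)\cup\mathcal J_{b_2}(M)$.

**Proposition 5.1.** *The bound $b$ is regular if, for some constant $N$, one of the following conditions holds.*

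*(a) $b\in C(\Omega)\cap H^1_{\rm loc}(\Omega)$ and $\tilde Ab\ge-N$ weakly, where $\tilde A$ is any operator satisfying Assumption 2.1.*

*(b) Through every $x\in\Omega$ with $b(x)<\infty$ there passes a piece of $C^2$ hypersurface $\Sigma$ whose principal curvatures at $x$ have modulus at most $N$. Moreover, there is a $C^2$ function $\beta$ with $b\le\beta$ on $\Sigma$, $b(x)=\beta(x)$ and $|\nabla\beta(x)|+|D^2\beta(x)|\le N$.*

*Proof.* Let $(x,p,X)\in\mathcal J_b(M)$.

In case (a), let $\phi$ be the quadratic polynomial with gradient $p$ and Hessian $X-I$ at $x$. Then $b-\phi$ has a strict local minimum at $x$. If $\tilde S(x):X$ exceeded a suitable constant $C(M,N,\tilde A)$, then $b-\phi$ would be a weak supersolution of the principal part of $\tilde A$ near $x$. The minimum principle excludes this. Since $X\ge-MI$, we get a bound on $\lambda_n(X)$.

In case (b), let $v$ be a unit tangent vector to $\Sigma$ at $x$. Take a curve $\zeta$ in $\Sigma$ with $\zeta(0)=x$, $\zeta'(0)=v$ and $|\zeta''(0)|\le N$. Along this curve, (J3) and $b\le\beta$ give

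$$Xv\cdot v\le D^2\beta(x)v\cdot v+(\nabla\beta(x)-p)\cdot\zeta''(0)\le N+N(N+M).$$

The tangent space has dimension $n-1$, so this bounds $\lambda_{n-1}(X)$. $\square$

For the coefficients considered here, case (a) recovers [6, Thm. 3.1]. It needs only a one-sided inequality, and for an operator unrelated to the state equation. With $\beta,\beta_1,\beta_2\in C^2(\bar\Omega)$, case (b) covers:

- $b=\beta+w(x_1)$, with $w$ an arbitrary lower semicontinuous function;
- $b=\max\{\beta_1,\beta_2\}$, taking for $\Sigma$ a hyperplane orthogonal to $\nabla\beta_1(x)-\nabla\beta_2(x)$;
- $b=\beta$ on a compact set $K\subset\Omega$ and $b=+\infty$ elsewhere, if $K$ is a union of closed balls of a fixed radius or a closed $C^2$ hypersurface.

On the other hand, $b$ is not regular if $b(x_0)$ is finite and $(b(x)-b(x_0))/|x-x_0|^2\to+\infty$ as $x\to x_0\in\Omega$. Indeed, $(x_0,0,tI)\in\mathcal J_b(M)$ for a fixed $M$ and all $t>0$. This accounts for the example of [6, Rem. 3.4].

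For constraints on a convex subset, the condition can be stated in purely geometric terms.

**Corollary 5.2.** *Let Assumption 2.1 hold, let $\nu>0$ and $b_0\in\mathbb R$, and let $K\subset\Omega$ be nonempty, compact and convex. Consider (P) with the only constraint $y_u\le b_0$ on $K$. Then $\mathcal U(R)<\infty$ for all $R$ if and only if $K=K'+\bar B_\rho$ for some compact convex set $K'$ and some $\rho>0$.*

The last property means that $K$ is a convex body with $C^{1,1}$ boundary; see [11, Sect. 2.4].

*Proof.* Sufficiency follows from Proposition 5.1(b) and Theorem 3.2.

For the converse, take $M\ge\max\{1,|b_0|,2/d(K,\Gamma)\}$. By Theorem 3.2, $\kappa_b(M)<\infty$. Let $F$ be the support function of $K$. Let $q$ be a unit vector at which $F$ is twice differentiable, with gradient $x\in K$ and Hessian $H\ge0$. Then $F(q)=q\cdot x$, and $Hq=0$ by homogeneity.

For $\tau>0$ put $X=(H+\tau I)^{-1}$. If $x+\xi\in K$, then $q\cdot\xi\le0$ and, for small $w$,

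$$(q+w)\cdot(x+\xi)\le F(q+w)\le(q+w)\cdot x+\tfrac12(H+\tau I)w\cdot w .$$

For small $\xi$, the choice $w=X\xi$ gives $q\cdot\xi+\frac12X\xi\cdot\xi\le0$. Hence $(x,q,X)\in\mathcal J_b(M)$, and

$$(\lambda_2(H)+\tau)^{-1}=\lambda_{n-1}(X)\le\kappa_b(M).$$

Letting $\tau\to0$ and setting $\rho=1/\kappa_b(M)$, we obtain $H\ge\rho(I-q\otimes q)$. By homogeneity, $D^2F\ge\rho D^2|\cdot|$ almost everywhere.

The singular part of the distributional Hessian of $F$ is nonnegative, and $|\cdot|\in W^{2,1}_{\rm loc}(\mathbb R^n)$. So $F-\rho|\cdot|$ is convex. Being positively homogeneous, it is the support function of a compact convex set $K'$, and $K=K'+\bar B_\rho$. $\square$

## 6. Numerical approximation

In this section we assume in addition that $\Omega$ is a convex polygon or polyhedron and that the coefficients of $A$ are of class $C^\infty$. Let $y_h(u)$ be the continuous piecewise linear Galerkin approximation of $y_u$ on a quasi-uniform family of meshes. We consider

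$$(\mathrm P_h)\qquad\min\ \frac12\|y_h(u)-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2,\qquad u\in L^2(\Omega),\quad y_h(u)\in\mathcal Y_{ab}.$$

The constraint is imposed at every point of $\Omega$, since the nodes may miss the set where a semicontinuous bound is smallest. Its solution $\bar u_h$ is piecewise linear.

The following estimate adapts the argument of [6, Sect. 5], where the bounds are of class $W^{2,\infty}$ near the active set. For smooth bounds, see also [2].

**Theorem 6.1.** *Under these hypotheses and Assumptions 2.1 and 2.2, suppose that $b$ and $-a$ are regular. Then, for all small $h$, problem $(\mathrm P_h)$ has a unique solution and*

$$\|\bar u-\bar u_h\|_{L^2(\Omega)}\le Ch|\log h|^{1/2}.$$

*Proof.* We use the standard estimates [6, Lem. 5.3]

$$\|y_v-y_h(v)\|_{L^2(\Omega)}+h\|y_v-y_h(v)\|_{H^1(\Omega)}+h^{n/2}\|y_v-y_h(v)\|_{L^\infty(\Omega)}\le Ch^2\|v\|_{L^2(\Omega)}.\tag{6.1}$$

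Choose open sets with $K_a\cup K_b\subset\Omega_0\Subset\Omega'\Subset\Omega$, and put $\varepsilon_h=h^2|\log h|$. Let $I_h$ be the nodal interpolation operator. Since $\bar y\in W^{2,\infty}(\Omega')$ by Theorem 3.2, the interior estimate [13, Thm. 5.1] gives

$$\|\bar y-y_h(\bar u)\|_{L^\infty(\Omega_0)}\le C\big(|\log h|\,\|\bar y-I_h\bar y\|_{L^\infty(\Omega')}+\|\bar y-y_h(\bar u)\|_{L^2(\Omega')}\big)\le C\varepsilon_h.\tag{6.2}$$

In $\bar\Omega\setminus\Omega_0$, the state $\bar y$ stays at a positive distance from both bounds. By (2.2), (6.1) and (6.2), the control $\tilde u=(1-s)\bar u+sAy_0$ is feasible for $(\mathrm P_h)$ if $s=C_1\varepsilon_h$, with $C_1$ large and $h$ small. Hence $\bar u_h$ exists, is unique, and is bounded in $L^2(\Omega)$.

Put $v=\bar u-\bar u_h$ and $\bar y_h=y_h(\bar u_h)$. The discrete variational inequality tested with $\tilde u$, and the optimality system (2.3), give

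$$(\bar y_h-y_d,y_h(v))+\nu(\bar u_h,v)\ge-C\varepsilon_h,\qquad(\bar y-y_d,y_v)+\nu(\bar u,v)=-\int_\Omega y_v\,d\bar\mu .$$

By (6.1),

$$(\bar y-y_d,y_v)-(\bar y_h-y_d,y_h(v))\ge\|y_h(v)\|_{L^2(\Omega)}^2-Ch^2 .$$

Therefore

$$\nu\|v\|_{L^2(\Omega)}^2\le C\varepsilon_h+\int_\Omega(y_h(v)-y_v)\,d\bar\mu+\int_\Omega(\bar y_h-\bar y)\,d\bar\mu+\int_\Omega(\bar y-y_h(\bar u))\,d\bar\mu .$$

The first integral is at most $Ch\|\bar\mu\|_{H^{-1}(\Omega)}\|v\|_{L^2(\Omega)}$, and $\bar\mu\in H^{-1}(\Omega)$ by Theorem 3.2. The second is nonpositive by (2.3). The third is at most $C\varepsilon_h$ by (6.2). Young's inequality concludes the proof. $\square$

## References

[1] S.C. Brenner, Finite element methods for elliptic distributed optimal control problems with pointwise state constraints. arXiv:2008.08141 (2020).

[2] S.C. Brenner, J. Gedicke and L.-Y. Sung, $P_1$ finite element methods for an elliptic optimal control problem with pointwise state constraints. *IMA J. Numer. Anal.* **40** (2020) 1–28.

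[3] L.A. Caffarelli and A. Friedman, The obstacle problem for the biharmonic operator. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* **6** (1979) 151–184.

[4] L.A. Caffarelli, A. Friedman and A. Torelli, The two-obstacle problem for the biharmonic operator. *Pacific J. Math.* **103** (1982) 325–335.

[5] E. Casas, Control of an elliptic problem with pointwise state constraints. *SIAM J. Control Optim.* **24** (1986) 1309–1318.

[6] E. Casas, M. Mateos and B. Vexler, New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM: COCV* **20** (2014) 803–822.

[7] M.G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* **27** (1992) 1–67.

[8] J. Frehse, Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung. *Abh. Math. Sem. Univ. Hamburg* **36** (1971) 140–149.

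[9] J. Frehse, On the regularity of the solution of the biharmonic variational inequality. *Manuscripta Math.* **9** (1973) 91–103.

[10] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order.* Springer, Berlin (2001).

[11] L. Hörmander, *Notions of Convexity.* Birkhäuser, Boston (1994).

[12] N.S. Landkof, *Foundations of Modern Potential Theory.* Springer, Berlin (1972).

[13] A.H. Schatz and L.B. Wahlbin, Interior maximum norm estimates for finite element methods. *Math. Comput.* **31** (1977) 414–442.

[14] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis.* Springer, Berlin (1998).

[15] B. Schild, A regularity result for polyharmonic variational inequalities with thin obstacles. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* **11** (1984) 87–122.
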